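# THE PRICE OF A VALID DISTRIBUTION FUNCTION UNDER LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a locally private estimate of a $d$-variate cumulative distribution function can itself be a distribution function without losing accuracy at individual thresholds. Let $N=n\tanh^2(\varepsilon/2)$ and $0<\varepsilon\le1$. For noninteractive protocols and bounded densities, the minimax pointwise error has order $(\log N)^d/\sqrt N$. For every $d\ge3$, we prove that requiring nonnegative mass raises this order to exactly $(\log N)^{d+1/2}/\sqrt N$, the minimax order of the largest error over all thresholds. The lower bound covers every way of turning noninteractive reports into synthetic data, and it holds for arbitrarily smooth densities. Coordinatewise monotonicity costs only a constant in every dimension, so the same is true of validity when $d=1$. Even there the method matters: nonnegative least squares on a dyadic tree has error of order $(\log n)^{5/2}/\sqrt n$ at a fixed threshold of a fixed distribution. The bivariate case remains open.

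## 1 INTRODUCTION

A private release is easiest to reuse when it looks like data. If an estimated cumulative distribution function (CDF) belongs to a probability measure, analysts can sample from it, and all their range counts are nonnegative and mutually consistent. We call such an estimate *valid*. The usual unbiased estimates under local differential privacy (LDP) are not valid, so they are repaired after collection. The repair is often treated as harmless, because a suitable projection at most doubles uniform error or does not increase integrated squared error. Neither fact controls the error of the one query that a particular analyst asks.

Anonymous (2026) exposes this difficulty for a univariate hierarchical release, TreeOUE. A running maximum preserves its uniform error, but their Proposition F.1 shows that it can shift a single estimate by arbitrarily many standard errors. They therefore keep one estimate for the curve and another for pointwise intervals, and they suggest nonnegative leaf masses as an extension. Their example concerns one repair of one protocol. It leaves open whether a better protocol and a better repair could serve both purposes.

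Hierarchical range estimation under LDP is developed by Cormode et al. (2019). Its per-query error reflects the factorization norm of boxes, which grows as the $d$th power of a logarithm (Matoušek et al., 2020; Edmonds et al., 2020). Liu et al. (2026) establish the integrated squared CDF risk $(\log N)^2/N$ in one dimension and attain it with a valid estimate. On the negative side, synthetic data can be computationally hard to produce (Ullman & Vadhan, 2011), and particular projections are biased (Zhu et al., 2021). The closest result is the uncertainty principle of Abowd et al. (2021) for centrally private histograms: a nonnegative release must lose a logarithmic factor on some cell or a much larger factor on the total. In our setting, that argument gives a lower bound of order $\sqrt{\log N/N}$. This is below the error that every CDF estimator already incurs.

We show that the cost of answering all thresholds and the cost of nonnegativity multiply once $d\ge3$. The minimax pointwise errors, multiplied by $\sqrt N$, have the following orders.

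| Requirement on the estimate | $d=1$ | $d\ge3$ |
|---|---|---|
| None | $\log N$ | $(\log N)^d$ |
| Coordinatewise monotone | $\log N$ | $(\log N)^d$ |
| Valid | $\log N$ | $(\log N)^{d+1/2}$ |

The loss in the last entry is the largest possible, since projection always attains the uniform rate. Thus, from three variables on, optimal pointwise answers and synthetic data must be released as separate objects. In one dimension, a recursive median rule gives a single valid estimate with optimal pointwise error and no increase in uniform grid error. Nonnegative least squares has neither property.

The lower bound rests on an explicit three-way table. Its two-way margins force one cell to be empty, yet an exponentially small change in those margins allows that cell to receive unit mass. Repeating the table over dyadic scales produces boxes that a valid estimator must usually leave almost empty. Mass can nevertheless be moved into any one of them with very little effect on the reports.

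Section 2 defines the model and the estimators, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendices.

## 2 VALID PRIVATE CDF RELEASES

### 2.1 POPULATION TARGET AND SHAPE REQUIREMENTS

Users hold independent observations $X_1,\dots,X_n$ from a law $P$ on $[0,1]^d$, with density $f$ and CDF $F$. A *box* is a product of intervals $(a_i,b_i]\subset[0,1]$. Its mass is an alternating sum of $2^d$ values of $F$.

**Definition 2.1.** *In a noninteractive $\varepsilon$-LDP protocol, a public seed is drawn independently of the data. Given the seed, the users independently release $Z_i\sim Q_i(\cdot\mid X_i)$, where $Q_i(E\mid x)\le e^\varepsilon Q_i(E\mid x')$ for all events $E$ and all $x,x'$. The transcript consists of the seed and the reports, which take values in standard Borel spaces.*

Throughout, $0<\varepsilon\le1$, $\rho=\tanh(\varepsilon/2)$ and $N=n\rho^2$. A class $\mathcal P$ of densities is *admissible* if
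$$\{f\text{ a density}:\|f-f_0\|_{C^s}\le\eta\}\subset\mathcal P\subset\{f\text{ a density}:f\le L\}$$
for some $L,\eta>0$, some integer $s\ge0$, and some density $f_0\in C^s$ that vanishes on a cube of positive side length. Examples are all densities bounded by $3/2$, and all densities in a sufficiently large $C^s$ ball. Except in Theorem 3.6, constants depend only on $d$ and $\mathcal P$.

The pointwise risk of an estimator is
$$r(\widehat F)=\sup_{f\in\mathcal P}\ \sup_{x\in[0,1]^d}\mathbb E_f|\widehat F(x)-F(x)|.$$
Let $\mathcal R^{\rm all}$ be its infimum over noninteractive protocols and estimators. Define $\mathcal R^{\rm mon}$ by restricting to coordinatewise nondecreasing estimates. Define $\mathcal R^{\rm val}$ by restricting to valid estimates, that is, CDFs of random probability measures $\widehat P$ on $[0,1]^d$. Finally, $\mathcal R^{\rm unif}$ is the unrestricted minimax value of $\mathbb E_f\|\widehat F-F\|_\infty$.

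### 2.2 HIERARCHICAL REPORTS

We use the product version of TreeOUE. Put $D=2^J$. A *shape* $\boldsymbol j\in\{0,\dots,J\}^d$ determines a partition into dyadic boxes with sides $2^{-j_1},\dots,2^{-j_d}$. Assign $m=\lfloor n/(J+1)^d\rfloor\ge1$ users to each shape.

Each user applies optimized unary encoding (Wang et al., 2017), which is $\varepsilon$-LDP. The report has one bit per box, and the bits are conditionally independent. The success probability is $1/2$ for the box containing the observation and $q=1/(1+e^\varepsilon)$ for the others.

For a dyadic box $R$, let $y_R$ be the average of $2(\text{bit}-q)/\rho$ over its $m$ users. The errors $w_R=y_R-P(R)$ are centered and independent across shapes. By Hoeffding's lemma,
$$\mathbb Ee^{tw_R}\le e^{t^2\sigma^2/2},\qquad \sigma^2=1/(m\rho^2).\tag{1}$$

Let $\mathcal D(k)$ be the partition of $(0,k/D]$ into dyadic intervals given by the binary expansion of $k$. It has at most one interval per level. The raw estimate is
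$$\widetilde F(\boldsymbol k/D)=\sum_{R\in\mathcal D(k_1)\times\dots\times\mathcal D(k_d)}y_R .$$
Its error is sub-Gaussian with variance proxy $v^2=(J+1)^d\sigma^2$. All grid estimates are extended to $[0,1]^d$ by rounding each coordinate down.

### 2.3 THREE RECONSTRUCTIONS

**Recursive medians.** For $g=(g_0,\dots,g_D)$, set $(\mathcal Tg)_0=0$ and $(\mathcal Tg)_D=\max\{g_D,0\}$. Visit the dyadic intervals $(l/D,r/D]$ with $r-l\ge2$ from coarse to fine. At the midpoint $c=(l+r)/2$, put
$$(\mathcal Tg)_c=\operatorname{median}\{(\mathcal Tg)_l,\ g_c,\ (\mathcal Tg)_r\}.\tag{2}$$
To obtain $\widehat F^{\rm med}$, apply $\mathcal T$ to $\widetilde F$ along each coordinate in turn, clip to $[0,1]$, and set the value at $(1,\dots,1)$ to one. Repairing a value from its bisection ancestors is an idea from local monotonicity reconstruction (Saks & Seshadhri, 2010).

**Uniform projection.** Among probability measures on $\{1/D,\dots,1\}^d$, choose one whose CDF is closest to $\widetilde F$ in maximum grid distance. Break ties by least Euclidean norm, and call the CDF $\widehat F^{\rm proj}$. This is the standard linear-programming repair (Barak et al., 2007).

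**Nonnegative least squares.** For $d=1$, let $\widehat p$ minimize
$$\sum_{\nu}(p_\nu-y_\nu)^2\tag{3}$$
over probability vectors $p$ on the $D$ leaves. Here $\nu$ ranges over the intervals at levels $1,\dots,J$, and $p_\nu$ is the total mass of the leaves in $\nu$. The cumulative sums of $\widehat p$ define $\widehat F^+$.

## 3 POINTWISE GUARANTEES AND THEIR LIMITS

### 3.1 POINTWISE RISK AND ITS MINIMAX SCALE

Recursive medians enforce order while retaining both error scales of the raw estimate.

**Theorem 3.1 (Finite-sample bounds).** *The estimate $\widehat F^{\rm med}$ is coordinatewise nondecreasing, and it is valid when $d=1$. For every density $f\le L$ and every $x$,*
$$\mathbb E|\widehat F^{\rm med}(x)-F(x)|\le3^dv+dL/D,\tag{4}$$
$$\mathbb E\|\widehat F^{\rm med}-F\|_\infty\le v\sqrt{2\log(2D^d)}+dL/D.\tag{5}$$
*The valid estimate $\widehat F^{\rm proj}$ satisfies (5) with $2v$ in place of $v$.*

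The choice $J=\lceil\frac12\log_2N\rceil$ gives $v\asymp(\log N)^d/\sqrt N$ and makes the grid term negligible. Our main result shows that no valid estimator can satisfy a bound of order (4) when $d\ge3$.

**Theorem 3.2 (Valid estimates erase a box).** *Let $d\ge3$ and let $\mathcal P$ be admissible. There are $\kappa,C,N_0>0$ with the following property for $N\ge N_0$. Consider any noninteractive $\varepsilon$-LDP protocol and any valid estimator satisfying*
$$r(\widehat F)\le N^{-1/2+\kappa}.\tag{6}$$
*For every $0<t\le(\log N)^{d+1/2}/\sqrt N$, there are a density $f\in\mathcal P$ and a deterministic box $B$ with $P(B)=t$ such that*
$$\mathbb P_f\{\widehat P(B)>N^{-1/2-\kappa}\}\le C\left\{\frac{Nt^2}{(\log N)^{2d+1}}+\frac1{\log N}\right\}.\tag{7}$$

Condition (6) excludes only estimators that already lose a power of $N$. For an illustration, take $t=(\log N)^{d+1/4}/\sqrt N$. The raw estimate measures any given box of this mass with relative error tending to zero. A valid estimator satisfying (6) assigns some such box a vanishing fraction of its mass, with probability tending to one.

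**Corollary 3.3.** *Let $\mathcal P$ be admissible and $N$ sufficiently large. For every $d\ge1$,*
$$\mathcal R^{\rm all}\asymp\mathcal R^{\rm mon}\asymp\frac{(\log N)^d}{\sqrt N}.$$
*For $d=1$, $\mathcal R^{\rm val}$ has the same order. For every $d\ge3$,*
$$\mathcal R^{\rm val}\asymp\mathcal R^{\rm unif}\asymp\frac{(\log N)^{d+1/2}}{\sqrt N}.$$

The proof of Theorem 3.2 places $M^d$ empty boxes in the cube where $f_0$ vanishes, with $M$ a small power of $N$. A nonnegative function dominates all their indicators and has population mean zero. It is a signed combination of only about $M^{d-1}$ box indicators, so its estimated mean must be small. A valid estimate must then leave almost all the boxes nearly empty. On the other hand, mass $t$ can be inserted into one box at an average Kullback–Leibler cost of only $O(Nt^2/(\log N)^{2d})$.

The final counting and change-of-measure step follows Abowd et al. (2021). The new ingredient is a configuration with both properties. Its building block, Lemma A.3, was suggested by the universality of three-way transportation polytopes (De Loera & Onn, 2006), although the proof is direct. It has no two-way analogue: row and column sums force a cell to be empty only when its whole row or column is empty.

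### 3.2 POINTWISE INTERVALS AND GAUSSIAN MEASUREMENTS

By (1), the raw estimate of a box probability gives a level $1-\alpha$ interval of radius $2^d\{v\sqrt{2\log(2/\alpha)}+dL/D\}$. Such an interval cannot be recentered at a valid estimate.

**Corollary 3.4.** *Let $d\ge3$, let $\mathcal P$ be admissible, and consider valid estimators satisfying (6) as $N\to\infty$. For any deterministic radii $\delta_N=o\{(\log N)^{d+1/2}/\sqrt N\}$,*
$$\inf_{f\in\mathcal P}\ \inf_{B\text{ a box}}\ \mathbb P_f\{|\widehat P(B)-P(B)|\le\delta_N\}\longrightarrow0 .$$

The obstruction also applies to the measurement step of a Gaussian matrix mechanism (Li et al., 2015), with a distribution as input in place of an integer table.

**Proposition 3.5.** *Replace the private reports by $Y=\int\varphi\,dP+N^{-1/2}\xi$, where $\xi$ is a standard Gaussian vector. The designer may choose any measurable finite-dimensional map $\varphi$ with $\sup_x\|\varphi(x)\|_2\le1$, independently of the data. Theorem 3.2 and Corollaries 3.3 and 3.4 remain true.*

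### 3.3 NONNEGATIVE LEAST SQUARES

In one dimension, recursive medians enforce validity at constant cost. Imposing the constraint inside the least-squares fit is much more expensive.

**Theorem 3.6 (Error of nonnegative least squares).** *Let $d=1$ and fix $\varepsilon,c_0,C_0>0$. Suppose that $n^{c_0}\le D\le C_0\sqrt n$ and that each level has $m\asymp n/J$ users. There are constants $c,C>0$ such that each of the following holds with probability tending to one.*

*(a) For any density, the maximum grid error of $\widehat F^+$ is at most $C(\log n)^{5/2}/\sqrt n$.*

*(b) For the uniform law on $[1/3,1]$,*
$$\widehat F^+(1/3)-F(1/3)\ge c(\log n)^{5/2}/\sqrt n .$$

This range of $D$ includes the resolutions that Anonymous (2026) uses for bounded densities. The constraint therefore loses a factor $\log n$ against their uniform bound, and a factor $(\log n)^{3/2}$ against (4). Each empty subtree contains paths with positive accumulated noise and attracts mass of order $J\sigma$. The prefix at $1/3$ contains order $J$ such subtrees.

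## 4 CONCLUDING REMARKS

Whether one private estimate can serve as both a distribution and a source of optimal pointwise answers depends on the dimension. It can for one variable. For three or more variables it cannot, whatever noninteractive protocol and reconstruction are used. Uniform and integrated losses do not reveal this difference. The results are asymptotic, and the lower bound needs a class that allows empty regions.

Two questions remain. For $d=2$, our bounds place $\sqrt N\,\mathcal R^{\rm val}$ between orders $(\log N)^2$ and $(\log N)^{5/2}$, and we do not determine it. We also do not know whether interaction removes the loss. Lemma A.2 uses the independence of the channels from a random shift, which an interactive protocol could learn.

## A AUXILIARY RESULTS

### A.1 Stability of recursive medians

For $1\le k\le D$, let $I_j=(l_j/D,r_j/D]$ be the level-$j$ interval containing $k/D$. Put $\mathcal A(k)=\{l_j,r_j:0\le j\le J\}$, and let $\mathcal A(0)=\{0\}$.

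**Lemma A.1.** *The vector $\mathcal Tg$ is nondecreasing, and $g\le g'$ implies $\mathcal Tg\le\mathcal Tg'$. If $h$ is nondecreasing and $h_0=0$, then*
$$|(\mathcal Tg)_k-h_k|\le\max_{a\in\mathcal A(k)}|g_a-h_a|.$$

*Proof.* In (2), each new value lies between its two neighbors and is nondecreasing in all three arguments. Induction gives the first two claims, and also $\mathcal Th=h$. The median is 1-Lipschitz in the maximum norm. The new endpoint of $I_{j+1}$ is the midpoint of $I_j$, so induction on $j$ gives the bound at every point of $\mathcal A(k)$, including $r_J=k$. □

### A.2 Information under a random shift

Write $\mathscr F\psi(\xi)=\int e^{-\mathrm i\xi\cdot x}\psi(x)\,dx$, and let $\mathbb P_f$ denote the transcript law under $f$.

**Lemma A.2.** *Let $u$ be uniform on a cube of volume $V$. Let $\psi$ be bounded and compactly supported. Suppose that $f_u$ and $f_u'=f_u+\psi(\cdot-u)$ are densities on $[0,1]^d$, depending measurably on $u$. Every noninteractive protocol satisfies*
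$$\mathbb E_u\,{\rm KL}(\mathbb P_{f'_u}\|\mathbb P_{f_u})\le16e\,V^{-1}N\|\mathscr F\psi\|_\infty^2 .$$

*Proof.* Fix the seed and a user. With respect to $\mu=Q_i(\cdot\mid0)$, the channel has a jointly measurable density $q(z\mid x)\in[e^{-\varepsilon},e^\varepsilon]$. Put $a_z(x)=q(z\mid x)-1$ on $[0,1]^d$, and zero elsewhere. Then $\|a_z\|_2\le e^\varepsilon-1\le4\rho$.

Bound KL by the chi-squared divergence, as in Duchi et al. (2018). Since $\int\psi=0$, this user's divergence is at most
$$e^\varepsilon\int\left\{\int a_z(x)\psi(x-u)\,dx\right\}^2\mu(dz).$$
For every $a\in L^2$, Plancherel's theorem gives
$$\int_{\mathbb R^d}\left\{\int a(x)\psi(x-u)\,dx\right\}^2du\le\|\mathscr F\psi\|_\infty^2\|a\|_2^2.\tag{8}$$
Average over $u$, sum over the conditionally independent reports, and average over the seed. □

### A.3 A three-way table

We identify a cubic form in $z_0,z_1,\dots$ with a symmetric three-way table by dividing the coefficient of each monomial equally among its distinct orderings. A product of three linear forms then corresponds to the symmetrized tensor product of their coefficient vectors. Define
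$$H(z_0,\dots,z_4)=3(z_0-z_1)(z_0-z_2)^2+3(z_1-z_3)(z_2-z_4)^2+(z_3-z_4)^3.\tag{9}$$
For $k\ge1$, let $T$ be the table on $\{0,\dots,4k\}^3$ corresponding to
$$\sum_{i=0}^{k-1}3^{-i-1}H(z_{4i},\dots,z_{4i+4})+3^{-k}\big(z_{4k}^3-z_{4k-1}^2z_{4k}\big).\tag{10}$$
Only the last term has nonzero two-way margins.

**Lemma A.3.** *We have $\sum T=0$, $\sum|T|\le30$ and $T(0,0,0)=1$. There is a symmetric matrix $\omega$ with $|\omega|\le2\cdot4^k$ such that*
$$G(a,b,c)=\omega(a,b)+\omega(a,c)+\omega(b,c)$$
*is nonnegative, equals $6$ at $(0,0,0)$, and vanishes wherever $T<0$.*

*Proof.* The first two claims follow from (9) and (10). Expanding gives
$$\begin{aligned}H={}&3z_0^3-z_4^3+z_3^3+3z_0z_2^2+6z_0z_1z_2+3z_1z_4^2+6z_2z_3z_4\\&-3z_0^2z_1-6z_0^2z_2-6z_1z_2z_4-3z_2^2z_3-3z_3^2z_4 .\end{aligned}$$
In (10), the coefficients of $z_4^3,z_8^3,\dots,z_{4k}^3$ cancel, and that of $z_0^3$ is one. Call $\{4i,\dots,4i+4\}$ stage $i$. Every negative entry of $T$ lies in a stage. After subtracting $4i$ and sorting, its labels are one of
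$$001,\quad002,\quad124,\quad223,\quad334.\tag{11}$$

Index rows and columns by $0,\dots,4$, and put
$$\Omega=\begin{pmatrix}2&-1&-1&*&*\\-1&*&2&*&-4\\-1&2&2&-1&2\\ *&*&-1&2&-1\\ *&-4&2&-1&8\end{pmatrix}.$$
Set $\omega(4i+a,4i+b)=4^i\Omega_{ab}$ for $0\le i<k$ whenever the entry is not a star. Adjacent stages agree on their common pair because $\Omega_{44}=4\Omega_{00}$. Give every other pair the default value $2\cdot4^k$.

All entries are at least $-4^k$, so $G\ge0$ on any triple containing a default pair. In any other triple, the smallest and largest labels share a stage, so all three labels do. Exactly eighteen sorted triples in a stage avoid the stars:

| $4^{-i}G$ | Triples |
|---|---|
| 0 | 001, 002, 012, 022, 124, 144, 223, 233, 234, 334 |
| 6 | 000, 122, 222, 224, 333, 344 |
| 12 | 244 |
| 24 | 444 |

All these values are nonnegative, and the first row contains (11). □

## B PROOF OF THE UPPER BOUNDS

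*Proof of Theorem 3.1.* Since $\mathcal T$ preserves order, applying it along one coordinate retains monotonicity in the coordinates already treated. Clipping and fixing the last value retain monotonicity and do not increase any error. For $d=1$, the resulting step function is a CDF.

Write $W(\boldsymbol a)=(\widetilde F-F)(\boldsymbol a/D)$. Applying Lemma A.1 in each coordinate gives
$$|(\widehat F^{\rm med}-F)(\boldsymbol k/D)|\le\max_{\boldsymbol a\in\mathcal A(k_1)\times\dots\times\mathcal A(k_d)}|W(\boldsymbol a)|.\tag{12}$$
At most $D^d$ values of $W$ are nonzero, so the sub-Gaussian maximal bound gives $\mathbb E\max|W|\le v\sqrt{2\log(2D^d)}$. Rounding down changes $F$ by at most $dL/D$. This proves (5).

Rounding each observation up to the grid gives a law with the same grid CDF as $P$. It is feasible for the projection, so $\widehat F^{\rm proj}$ has grid error at most $2\max|W|$.

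For (4), we may assume that every $k_i\ge1$. In one coordinate, $\mathcal D(l_j)$ consists of the members of $\mathcal D(l_J)$ at levels at most $j$. Also $\mathcal D(r_j)=\mathcal D(l_{j'})\cup\{I_{j'}\}$, where $j'$ is the first level with $r_{j'}=r_j$. Consequently, each $W(\boldsymbol a)$ in (12) is a sum of at most one term $W_S(\boldsymbol j)$ for each $S\subset\{1,\dots,d\}$. Here $W_S(\boldsymbol j)$ sums $w_R$ over boxes whose $i$th side is $I_{j_i}$ for $i\in S$ and belongs to $\mathcal D(l_{j_i})$ for $i\notin S$, using the intervals associated with $k_i$.

For fixed $(j_i)_{i\in S}$, these are rectangular partial sums of at most $(J+1)^{d-|S|}$ independent centered variables. The inequality of Wichura (1969) bounds the expected squared maximum of $p$-parameter rectangular partial sums by $4^p$ times the total variance. Summing over the $(J+1)^{|S|}$ fixed indices gives
$$\mathbb E\max_{\boldsymbol j}W_S(\boldsymbol j)^2\le4^{d-|S|}v^2 .$$
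Hence the right side of (12) has mean at most $\sum_S2^{d-|S|}v=3^dv$. □

## C PROOF FOR NONNEGATIVE LEAST SQUARES

*Proof of Theorem 3.6.* Here $J\asymp\log n$ and $\sigma\asymp\sqrt{J/n}$, so the claimed order is $J^2\sigma$. Let $p$ be the true leaf vector and put $e=\widehat p-p$. Let $\alpha,\beta$ be probability vectors, with $\beta$ supported where $\widehat p>0$. Then $\alpha-\beta$ is a feasible direction in (3), so
$$\sum_\nu(e_\nu-w_\nu)(\alpha_\nu-\beta_\nu)\ge0.\tag{13}$$

**Node errors.** By (1) and a union bound, with probability tending to one, every $|w_\nu|$ is at most $2\sqrt J\sigma$ and every sum of $w$ along a node-to-leaf path is at most $2J\sigma$ in absolute value. We work on this event.

Suppose two siblings satisfy $e_\nu>0>e_{\nu'}$. Descend from $\nu$ through nodes with positive errors, and from $\nu'$ through nodes with negative errors. The first leaf has $\widehat p>0$. Taking $\beta$ and $\alpha$ to be the point masses at these two leaves, (13) gives $e_\nu-e_{\nu'}\le4J\sigma$.

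If two sibling errors do not have opposite signs, each is bounded in absolute value by the parent's. The root error is zero, so induction gives
$$\max_\nu|e_\nu|\le4J\sigma.\tag{14}$$
A prefix uses at most $J$ nodes, which proves (a).

For (b), let $S_i$ be the level-$i$ interval containing $1/3$, and let $U_i$ be its sibling. Put $a_i=e_{S_i}$ and $b_i=e_{U_i}=a_{i-1}-a_i$. The density is zero on $U_i$ for even $i$ and equals $3/2$ there for odd $i$. Moreover,
$$\widehat F^+(1/3)-F(1/3)=\sum_{i\text{ even}}b_i,$$
and every term is nonnegative.

**Empty siblings.** For even $i\le J/2$, construct $\alpha^i$ by placing unit mass at $U_i$ and splitting it recursively. The child with larger $w$ receives two thirds, with ties going left. Since $e\ge0$ inside $U_i$,
$$\sum_{\nu\subset U_i}e_\nu\alpha^i_\nu\le b_i\sum_{j\ge0}(2/3)^j=3b_i.$$

Inside $U_i$, the $w_\nu$ are independent and identically distributed centered, scaled binomials. Given the preceding levels, the contribution to $\sum w_\nu\alpha_\nu^i$ at depth $j\ge1$ has mean $\mu=\mathbb E|w-w'|/6$ and variance at most $2\sigma^2(2/3)^{j-1}$. Here $w,w'$ are independent copies. The central limit theorem and Fatou's lemma give $\mu\ge c'\sigma$ for some $c'>0$.

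The whole sum therefore has mean $(J-i)\mu$ and variance $O(\sigma^2)$. By Chebyshev's inequality and a union bound, with probability tending to one,
$$\sum_{\nu\subset U_i}(e_\nu-w_\nu)\alpha^i_\nu\le3b_i-c_1J\sigma\tag{15}$$
for all these $i$ and a constant $c_1>0$.

**Occupied siblings.** Let $J'\le J$ be the largest level with $2^{-J'}>4J\sigma$. Since $D\le C_0\sqrt n$, we have $J-J'=O(\log J)$. Fix an odd $i\le J/2+1$. By (14), every level-$J'$ node $A\subset U_i$ has $\widehat p_A>0$. Let $\beta^i$ give these nodes equal mass and distribute it within each node in proportion to $\widehat p$.

Level $j\le J'$ contributes exactly $2^{i-j}b_i$ to $\sum_{\nu\subset U_i}e_\nu\beta^i_\nu$. For $j>J'$, Cauchy–Schwarz and the constancy of the density give
$$\sum_{\nu\subset A,\ {\rm level}(\nu)=j}e_\nu\frac{\widehat p_\nu}{\widehat p_A}\ge2^{J'-j}e_A ,$$
so that level contributes at least $2^{i-j}b_i$. By (14), the total is at least $2b_i-o(\sigma)$.

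Up to level $J'$, the weights are deterministic and nonnegative. Distinct nodes at one level have covariance $-p_\nu p_{\nu'}/m\le0$, so this part of $\sum w_\nu\beta^i_\nu$ has variance at most $2\sigma^2$. With probability tending to one, it is at most $J^{3/4}\sigma$ in absolute value for every $i$. The remaining levels contribute $O(\sqrt J\sigma\log J)$. Thus, uniformly in $i$,
$$\sum_{\nu\subset U_i}(e_\nu-w_\nu)\beta^i_\nu\ge2b_i-o(J\sigma).\tag{16}$$

**Summation.** For even $i\le J/2$, apply (13) to $(\alpha^i,\beta^{i-1})$ and to $(\alpha^i,\beta^{i+1})$. Outside the two subtrees involved, the only contributing node is $S_{i-1}$ in the first case and $S_i$ in the second. By (15) and (16),
$$a_{i-1}+3b_i-2b_{i-1}\ge\{c_1-o(1)\}J\sigma,\qquad -a_i+3b_i-2b_{i+1}\ge\{c_1-o(1)\}J\sigma.$$
Adding these and using $b_j=a_{j-1}-a_j$ gives, for large $n$,
$$11b_i-2(a_{i-2}-a_i)-2(a_{i-1}-a_{i+1})\ge c_1J\sigma .$$
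Sum over even $i\le J/2$. The terms in $a$ telescope to $O(J\sigma)$ by (14), leaving $\sum_{i\text{ even}}b_i\ge cJ^2\sigma$. □

## D PROOFS FOR THE LOWER BOUNDS

### D.1 A multiscale perturbation

Fix a smooth probability density with compact support in $(0,1)$. Let $\phi_\ell$ be its affine copy on $E_\ell$, where
$$E_0=(-1,-1/2],\qquad E_\ell=(1/2+2^{-\ell-1},\,1/2+2^{-\ell}]\quad(\ell\ge1).$$
For an integer $K\ge2$, put
$$\Phi_\ell(x)=\sum_{j=0}^{K-1}2^j\phi_\ell(2^jx).$$
Each $\Phi_\ell$ has integral $K$, and all the intervals $2^{-j}E_\ell$ are disjoint. Take $k=\lceil3\log_3K\rceil$ in Lemma A.3. For $d\ge3$, define
$$\tau(x)=\Big\{\sum_{a,b,c}T(a,b,c)\Phi_a(x_1)\Phi_b(x_2)\Phi_c(x_3)\Big\}\prod_{j=4}^d(\Phi_0-\Phi_1)(x_j).$$
For every $d\ge1$, also define $\tau^\circ(x)=\prod_{j=1}^d(\Phi_0-\Phi_1)(x_j)$.

**Lemma D.1.** *Both $\tau$ and $\tau^\circ$ have total integral zero and integral $K^d$ over $(-1,0]^d$. Their Fourier transforms are bounded by a constant depending only on $d$.*

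*Proof.* The integral identities follow from $\sum T=0$ and $T(0,0,0)=1$. The support and width of $\phi_\ell$ give
$$|\mathscr F\phi_\ell(\xi)-1|\le|\xi|,\qquad|\mathscr F\phi_\ell(\xi)|\le\min\{1,C2^\ell/|\xi|\}.$$
Summing over dilations, as in the classical bound for a truncated Hilbert kernel, gives for $\ell,\ell'\le a$
$$|\mathscr F(\Phi_\ell-\Phi_{\ell'})(\xi)|\le C\sum_{j\in\mathbb Z}\min\Big\{2^{-j}|\xi|,\,1,\,\frac{2^{a+j}}{|\xi|}\Big\}\le C'(a+1).$$
This handles $\tau^\circ$ and the last $d-3$ factors of $\tau$.

By (9), stage $i$ of (10) is a combination of products of three such differences, with labels at most $4i+4$. For the last term of (10), use $|\mathscr F\Phi_\ell|\le K$. The first factor of $\tau$ therefore has Fourier transform bounded by
$$C\sum_{i\ge0}3^{-i}(4i+5)^3+2\cdot3^{-k}K^3 .$$
This is at most an absolute constant, since $3^k\ge K^3$. □

### D.2 Proof of Theorem 3.2

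**The densities.** Suppose $f_0$ vanishes on $x^0+[0,\delta]^d\subset[0,1]^d$. Set
$$\kappa=\frac1{32(d+s)},\quad K=\lfloor4\kappa\log_2N\rfloor,\quad M=2^K,\quad\lambda=\frac{\delta}{6M},\quad h=\frac t{K^d}.$$
Then $M\asymp N^{4\kappa}$ and $h\le C\sqrt{\log N/N}$. Every fixed power of $2^k$ is $N^{o(1)}$.

Let $u$ be uniform on $x^0+[0,\delta/2]^d$, and let $b$ be independent and uniform on $\{1,\dots,M\}^d$. The blocks $u+2\lambda b+\lambda(-1,1]^d$ tile a cube $\mathcal Q_u$ on which $f_0=0$. Define
$$\tau_{u,b}(x)=h\lambda^{-d}\,\tau\Big(\frac{x-u-2\lambda b}{\lambda}\Big),\qquad B_{u,b}=u+2\lambda b+\lambda(-1,0]^d .$$
Write $\tau_{u,b}^-$ for the negative part and $\theta=\sum_b\int\tau^-_{u,b}$. Put
$$f_u=(1-\theta)f_0+\sum_b\tau^-_{u,b},\qquad f_{u,b}=f_u+\tau_{u,b}.\tag{17}$$

The perturbations are sums of smooth product bumps with disjoint supports, so their negative parts are smooth. Each bump has mass at most $30h$ in absolute value and widths at least $\lambda2^{-K-4k}$. Hence $\theta$ and the $C^s$ norms of the added functions in (17) are at most
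$$Ch\,(2^{K+4k}/\lambda)^{d+s}\le hM^{2(d+s)}N^{o(1)}\le N^{-1/4+o(1)}.$$
Both functions in (17) are therefore densities in $\mathcal P$ for large $N$.

**A nonnegative function built from few boxes.** On $(-1,1]$, let $\Lambda=\ell$ on $2^{-j}E_\ell$ for $1\le\ell\le4k$ and $0\le j<K$, and let $\Lambda=0$ elsewhere. Extend $\Lambda$ with period two. Write $\Lambda_j=\Lambda((x_j-u_j)/\lambda)$, and define
$$g_u(x)=\mathbf 1_{\mathcal Q_u}(x)\,G(\Lambda_1,\Lambda_2,\Lambda_3)\prod_{j=4}^d\mathbf 1\{\Lambda_j=0\}.$$
By Lemma A.3,
$$g_u\ge6\sum_b\mathbf 1_{B_{u,b}}.\tag{18}$$

At a point where $\tau_{u,b}<0$, either $\Lambda_j=1$ for some $j\ge4$, or $T(\Lambda_1,\Lambda_2,\Lambda_3)<0$. In both cases $g_u=0$. Thus $\int g_u\,dP_u=0$, where $P_u$ has density $f_u$. In particular, $B_{u,b}$ has mass zero under $f_u$. By Lemma D.1, it has mass $hK^d=t$ under $f_{u,b}$.

Along a side of $\mathcal Q_u$, the label is constant on each of at most $M(8kK+1)$ intervals. Each of the three terms of $G$ omits one coordinate. Therefore $g_u$ is a linear combination of box indicators whose coefficients have absolute sum at most
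$$\Gamma=6\cdot4^k\{M(8kK+1)\}^{d-1}=M^{d-1}N^{o(1)}.$$

**Most boxes receive almost no mass.** Since $\widehat P$ is nonnegative, (18) and (6) give
$$6\,\mathbb E_{f_u}\sum_b\widehat P(B_{u,b})\le\mathbb E_{f_u}\int g_u\,d(\widehat P-P_u)\le2^d\,\Gamma N^{-1/2+\kappa}.$$
Let $\mathcal E_{u,b}=\{\widehat P(B_{u,b})>N^{-1/2-\kappa}\}$. By Markov's inequality, for large $N$,
$$\pi_0:=\mathbb E_{u,b}\,\mathbb P_{f_u}(\mathcal E_{u,b})\le M^{-1}N^{2\kappa+o(1)}\le N^{-\kappa}.\tag{19}$$

**Change of measure.** Put $\pi_1=\mathbb E_{u,b}\,\mathbb P_{f_{u,b}}(\mathcal E_{u,b})$. Translation and mass-preserving dilation leave the supremum of a Fourier transform unchanged. Lemmas A.2 and D.1, applied for each $b$, give
$$\mathbb E_{u,b}\,{\rm KL}(\mathbb P_{f_{u,b}}\|\mathbb P_{f_u})\le CNh^2 .$$
The left side is the divergence between two joint laws of $u$, $b$ and the transcript. Data processing for the event $\mathcal E_{u,b}$ bounds it below by $\pi_1\log(1/\pi_0)-\log2$. Together with (19), this yields
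$$\pi_1\le\frac{CNt^2/K^{2d}+\log2}{\kappa\log N}.$$
Some pair $(u,b)$ has probability at most the average $\pi_1$. Since $K\asymp\log N$, the choices $f=f_{u,b}$ and $B=B_{u,b}$ prove (7). □

### D.3 Consequences

*Proof of Corollary 3.3.* All the upper bounds follow from Theorem 3.1 with $J=\lceil\frac12\log_2N\rceil$.

For the lower bound on $\mathcal R^{\rm all}$, use (17) with $\tau^\circ$ in place of $\tau$, a fixed $b$, and $h=c/\sqrt N$. These densities belong to $\mathcal P$ by the same estimate. For small $c$, Lemmas A.2 and D.1 provide a shift $u$ for which the two transcript laws have divergence at most $1/2$. The two masses of $B_{u,b}$ differ by $hK^d$, so the two CDFs differ by at least $2^{-d}hK^d$ at one of its corners. Pinsker's inequality and Le Cam's two-point bound give $\mathcal R^{\rm all}\gtrsim(\log N)^d/\sqrt N$. This also bounds the two restricted risks from below.

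Now let $d\ge3$. A valid estimator that violates (6) already has risk above the claimed order. Otherwise, take $t=c(\log N)^{d+1/2}/\sqrt N$, with $c$ small enough that (7) is at most $1/2$ for large $N$. Then
$$2^dr(\widehat F)\ge\mathbb E_f|\widehat P(B)-P(B)|\ge t/4 .$$
Finally, the uniform projection can be applied to any estimator. This gives $\mathcal R^{\rm val}\le2\mathcal R^{\rm unif}+dL/D$ and completes the proof. □

*Proof of Corollary 3.4.* Apply Theorem 3.2 with $t=\delta_N+N^{-1/2}$. Coverage requires $\widehat P(B)\ge N^{-1/2}$, whose probability tends to zero by (7). □

*Proof of Proposition 3.5.* The divergence for a perturbation $\psi(\cdot-u)$ is
$$\frac N2\sum_j\Big\{\int\varphi_j(x)\psi(x-u)\,dx\Big\}^2 .$$
Since $\sum_j\|\varphi_j\|_2^2\le1$, inequality (8) gives the conclusion of Lemma A.2. The lower bounds use no other property of the reports.

For the upper bounds, let $\varphi$ list the indicators of all dyadic boxes of Section 2.2, divided by $(J+1)^{d/2}$. The decoded errors are independent and satisfy the exponential bound in (1) with $\sigma^2=(J+1)^d/N$. Appendix B then applies unchanged. □
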